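\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title{Computational Lower Bounds for Relative Error\\ Matrix Completion under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study relative error bounds for matrix completion when the sampling distribution is arbitrary and the error is measured under the same distribution. For an $n\times n$ matrix with bounded entries, exhaustive search comes within $\epsilon$ of the best rank-$r$ approximation from $O(nr\epsilon^{-1}\log(1/\epsilon))$ observations. We prove that low-degree polynomial estimators need $n(r/\epsilon)^{2-o(1)}$ observations, even if they know the distribution. The bound holds up to degree $n^{\Omega(1)}$ when $r$ and $\epsilon$ are fixed, and the gap is already present at rank one. We also construct incoherent matrices of rank exactly $r$ for which $nr^{2-o(1)}$ noiseless observations look like pure noise to polynomials of degree $n^{\Omega(1)}$. Max norm regularization matches both exponents on the classes of matrices that we use. Thus, in the low-degree model of computation, the slow rates of convex relaxation under arbitrary sampling cannot be improved.
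\end{abstract}

\section{Introduction}
The matrices that one wants to complete in practice have full rank, so the natural benchmark for an algorithm is the best rank-$r$ approximation of the unknown matrix. \citet{ZYJZ} argued that the recovery error should be bounded \emph{relative} to this benchmark, and proved such a bound for nuclear norm regularization. Their analysis, like most of the theory that began with \citet{CR09}, assumes that the entries are sampled uniformly. Real observations are seldom uniform. In a rating matrix, for instance, most entries are never going to be observed or requested.

Let $A$ be an unknown $n\times n$ matrix, and let $\Gamma\subseteq[n]\times[n]$ be the set of entries that can occur. Each element of $\Gamma$ is put in the observed set $\Omega$ independently with probability $p$, so the expected sample size is $N=p|\Gamma|$. Nothing can be learned about the other entries in general, and we measure errors by
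\[
\|B\|_\Gamma^2=\frac1{|\Gamma|}\sum_{(i,j)\in\Gamma}B_{ij}^2,\qquad
\opt_r=\inf_{\rank(Z)\le r}\|Z-A\|_\Gamma^2 .
\]
We normalize $A$ so that $|A_{ij}|\le1$ on $\Gamma$, which gives $\opt_r\le 1$. The goal is an estimator $\Ah$ with
\begin{equation}\label{eqn:goal}
\E\|\Ah-A\|_\Gamma^2\le\opt_r+\epsilon .
\end{equation}
This is weaker than the relative bound $(1+\epsilon)\opt_r$, so a lower bound for (\ref{eqn:goal}) applies to both.

Up to logarithmic factors, $nr/\epsilon$ observations are enough for (\ref{eqn:goal}) on every $\Gamma$ if computation is free. They are enough for an efficient algorithm if $\Gamma=[n]\times[n]$. For general $\Gamma$, the known efficient algorithms replace the rank by a convex surrogate, either the max norm or a weighted nuclear norm. To compete with matrices of max norm $M$ they use
\begin{equation}\label{eqn:slow}
N=O\left(nM^2/\epsilon^2\right)
\end{equation}
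observations \citep{SS05}. Even at rank one, this is larger than the statistical requirement by a factor of about $1/\epsilon$. Is the loss a defect of convex relaxation, or must every efficient method pay it?

We answer this question for low-degree polynomials, which are the standard restricted model for studying gaps between statistics and computation \citep{HS17,KWB19,SW22}. Our results are the following.
\begin{compactitem}
\item Low-degree estimators need $n(r/\epsilon)^{2-o(1)}$ observations to achieve (\ref{eqn:goal}). The number of observations per row is the \emph{square} of what is statistically necessary.
\item The bound (\ref{eqn:slow}) is optimal for them, up to a factor $(r/\epsilon)^{o(1)}$, even if the benchmark is also restricted to rank $r$. This covers values of $M$ from $\sqrt r$ to $r$. In particular, $n/\epsilon^{2-o(1)}$ observations are needed at rank one.
\item With $nr^{2-o(1)}$ observations, no low-degree estimator has a relative error bound, even with a factor $\sqrt n$ and a constant additive term. The hard matrices have rank $r$ exactly, are incoherent, and are observed without noise.
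\end{compactitem}
These statements are unconditional, but they are about polynomials. For general polynomial-time algorithms we prove only a reduction: an algorithm that beats our bounds solves a testing problem on which all low-degree polynomials fail.

\paragraph{Notations} We write $\|\cdot\|$ for the operator norm and $\|Z\|_\infty$ for the largest absolute entry. The max norm $\|Z\|_{\max}$ is the minimum of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over factorizations $Z_{ij}=\langle u_i,v_j\rangle$. The matrix $\Rt_\Omega(A)$ agrees with $A$ on $\Omega$ and is zero elsewhere. A set of entries is viewed as a bipartite graph, and $e=(i,j)$ denotes an entry or an edge. A kernel $K(a,b)$ on a product of probability spaces acts between their $L^2$ spaces by $f\mapsto\E_bK(\cdot,b)f(b)$.

\section{Related Work}
We review algorithms first and lower bounds afterwards.

\subsection{Matrix Completion under Uniform Sampling}
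Nuclear norm minimization recovers a rank-$r$ matrix of coherence $\mu$ from $O(\mu nr\log n)$ uniform samples. This optimal order was obtained by \citet{Hariri} and \citet{Yan}, after a long line of work that includes \citet{CR09} and \citet{Recht}.

For full-rank matrices with incoherent top singular spaces, \citet{CP10} and \citet{ZYJZ} bound the error by a multiple of the best rank-$r$ error. In the latter paper the factor is $\sqrt{n^2r/N}$, up to logarithms, when the residual is flat. \citet{KLLST} obtain the factor $r^{1.5+o(1)}$ with a different algorithm. For bounded matrices, \citet{KLT} achieve (\ref{eqn:goal}) with $N=O(nr\log(n)/\epsilon)$ by thresholding singular values. Rates of this order for noisy low-rank matrices extend to distributions that give every entry a probability comparable to the uniform one \citep{Klopp}.

\subsection{Matrix Completion under Arbitrary Sampling}
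\citet{SAJ} showed that the rank controls generalization under every distribution, but their estimator is not efficient. \citet{SS05} proved the distribution-free bound (\ref{eqn:slow}) for the max norm. \citet{FS11} improved it when the best error is small, but their bound remains quadratic in $1/\epsilon$ when the best error is a constant. The same quadratic dependence appears for weighted nuclear norms \citep{FSSS}, in online prediction \citep{HKS}, and in partial matrix completion \citep{HKKMS}.

\subsection{Computational Lower Bounds}
Weighted low-rank approximation is NP-hard \citep{GG11}, and under a coloring conjecture, completion stays hard when the rank of the output is relaxed \citep{HMRW}. Those results require the output to have low rank. They do not limit an algorithm that may return any matrix. Gaps for such unrestricted predictors have been found in related problems, including sparse halfspaces \citep{DLS}, tensor completion \citep{BM16} and graphon estimation \citep{LG24}. We know of no earlier gap of this kind for (\ref{eqn:goal}).

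We use several existing ideas. The expansion of a low-degree likelihood ratio over subgraphs is due to \citet{HS17}, and we remove short cycles by the deletion method of \citet{Erdos}. Turning a predictor into a test with held-out data is also standard \citep{DLS}. Our first construction uses opposite Hamming balls, the extremal sets for reverse hypercontractivity \citep{MORSS}, in a noisy product graph of the kind familiar from \citet{RST12}. Our second construction restricts a matrix to the entries where an inner product is small, as \citet{HHL} did to separate sign rank from discrepancy.

\section{Our Results}
We state the lower bounds and then set them against the known algorithms.

\subsection{Theoretical Guarantees}
An estimator has \emph{degree} $D$ if each entry of $\Ah$ is a polynomial of degree at most $D$ in the entries of $\Rt_\Omega(A)$ and the indicators of $\Omega$ and $\Gamma$. Neither the coefficients nor the rank of $\Ah$ are restricted. Expectations in the theorems are over $\Omega$.

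\subsubsection{A General Result}
\begin{thm}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $q,h,D$ be positive integers, let $0<\epsilon\le1/C$, and put
\[
r=qh,\qquad M=q\sqrt h,\qquad R=r/\epsilon .
\]
Assume
\begin{equation}\label{eqn:range}
\log n\ge C\log(R)\log(D\log R).
\end{equation}
Then there is a set $\Gamma\subseteq[n]\times[n]$ such that, whenever
\begin{equation}\label{eqn:N}
N\le \frac{nM^2}{\epsilon^2}\,R^{-\gamma},
\end{equation}
every estimator of degree $D$ satisfies
\[
\E\|\Ah-A\|_\Gamma^2>\|Z-A\|_\Gamma^2+\epsilon\ \ge\ (1+\epsilon)\,\opt_r
\]
for some $A\in\{\pm1\}^{n\times n}$ and some $Z$ with $\rank(Z)\le r$, $\|Z\|_\infty\le q$ and $\|Z\|_{\max}\le M$. This remains true if the coefficients of the estimator depend arbitrarily on $\Omega$ and $\Gamma$.
\end{thm}
The last sentence allows unlimited computation on the sampling pattern, such as reweighting, trimming or decomposing it. The two extreme choices $h=1$ and $q=1$ give the next corollary.

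\begin{cor}\label{cor:main}
Under (\ref{eqn:range}), an estimator of degree $D$ that achieves (\ref{eqn:goal}) for all $\Gamma$ and $A$ needs
\[
N>n(r/\epsilon)^{2-\gamma}.
\]
If it only has to compete with rank-$r$ matrices whose entries lie in $[-1,1]$, it still needs $N>nr^{1-\gamma}/\epsilon^{2-\gamma}$.
\end{cor}
For fixed $r$ and $\epsilon$, condition (\ref{eqn:range}) allows $D=n^{\Omega(1)}$. For $r/\epsilon\le\exp(\sqrt{\log n})$ it allows $D=\exp(\Omega(\sqrt{\log n}))$. Hence no polylogarithmic factor in the sample size can make up for the gap.

\subsubsection{A Special Result for Exactly Low-rank Matrices}
The matrices behind Theorem~\ref{thm:main} are far from low rank. One might hope that a relative bound with a large factor is cheaper, because its main content is that low-rank matrices are recovered. It is not.

\begin{thm}\label{thm:exact}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Assume $r\ge C$ and $n\ge(rD)^C$. For every estimator of degree $D$ there are $\Gamma$ and $A$, with $|A_{ij}|=1$ on $\Gamma$, such that at $p=1/2$ we have $N\ge nr^{2-\gamma}$ and
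\[
\E\|\Ah-A\|_\Gamma^2>n\cdot\opt_r+\tfrac14 .
\]
\end{thm}
The proof uses two random instances. In one, $A=UV^\top/2$, where $U$ and $V$ are random sign matrices with at most $r$ columns. Their rows are independent and isotropic, so $A$ has coherence and condition number $1+o(1)$ with high probability. In the other, $A$ is pure noise. Unless the mean squared error on pure noise exceeds $n$, the estimator fails on the low-rank instance. For comparison, the zero matrix has error $1$.

\subsubsection{A Result for Arbitrary Estimators}
\begin{thm}\label{thm:test}
In the setting of Theorem~\ref{thm:main}, or of Theorem~\ref{thm:exact} with $R=r$, there are two distributions $\PP$ and $\QQ$ of partially observed matrices such that:
\begin{compactitem}
\item Every polynomial $f$ of degree $D$ in the observed values satisfies
\[
|\E_\PP f-\E_\QQ f|\le 2n^{-\gamma/400}\sqrt{\E_\QQ f^2}.
\]
\item Suppose an estimator of any kind escapes the conclusion of the theorem. Then there is a test whose acceptance probabilities under $\PP$ and $\QQ$ differ by at least $1/(10R)$. The test calls the estimator once and otherwise runs in polynomial time.
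\end{compactitem}
\end{thm}
Because $n\ge R^C$, the second advantage is much larger than the first. The low-degree heuristic therefore predicts that no efficient estimator escapes our bounds. This prediction is not a theorem, and the heuristic has counterexamples built from algebraic codes \citep{HW21,BHJK}.

\subsection{Comparisons}
The following upper bounds are consequences of published results. We derive them in Appendix~\ref{sec:app}.

\begin{prop}\label{prop:upper}
Let $|A_{ij}|\le1$ on $\Gamma$ and $1/n\le\epsilon\le1/2$, and let $C$ be a large absolute constant.
\begin{compactenum}[(a)]
\item For every $\Gamma$, some estimator achieves (\ref{eqn:goal}) when $N\ge Cnr\epsilon^{-1}\log(1/\epsilon)$.
\item For every $\Gamma$, a polynomial-time estimator achieves $\E\|\Ah-A\|_\Gamma^2\le\|Z-A\|_\Gamma^2+\epsilon$ for all $Z$ with $\|Z\|_{\max}\le M$, when $M\ge1$ and $N\ge CnM^2/\epsilon^2$.
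\item For $\Gamma=[n]\times[n]$, an estimator of degree $O((r/\epsilon)^{3/2}\log n)$, with coefficients depending on $\Omega$, achieves (\ref{eqn:goal}) when $N\ge Cnr\epsilon^{-1}\log n$.
\end{compactenum}
\end{prop}

By (a), the obstacles in Theorems~\ref{thm:main} and~\ref{thm:exact} are not statistical. By (c), the obstacle in Theorem~\ref{thm:main} is not a general weakness of polynomials either. When $r/\epsilon$ is polylogarithmic in $n$, polylogarithmic degree attains the statistical rate under uniform sampling. On our set $\Gamma$, degree $n^{\Omega(1/\log\log n)}$ does not.

By (b), the threshold (\ref{eqn:N}) is within a factor $O(R^\gamma)$ of what max norm regularization achieves. A rank-$r$ matrix with entries in $[-1,1]$ has max norm at most $\sqrt r$ \citep{LMSS}, so the second bound of Corollary~\ref{cor:main} matches the classical $O(nr/\epsilon^2)$. The low-rank matrices of Theorem~\ref{thm:exact} have max norm at most $r$, so $O(nr^2)$ observations suffice for them.

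Finally, consider the relative bound of \citet{ZYJZ}. Ignoring logarithms, its factor $\sqrt{n^2r/N}$ is at most $\sqrt n$ once $N\ge nr$. Theorem~\ref{thm:exact} shows that no low-degree estimator extends this guarantee to arbitrary sampling with a sample size linear in $r$, even if the low-rank matrix is incoherent.

\section{Analysis}
Both lower bounds come from one argument, applied to two constructions.

\subsection{Sketch of the Proof}
A \emph{template} consists of the following data.
\begin{compactitem}
\item A finite set $\X$ of types with the uniform measure, and a symmetric function $\rho\ge0$ on $\X\times\X$ with $\E_y\rho(x,y)=1$ for every $x$.
\item The laws, on finite sets, of a secret $\sigma$, a row label $u$ and a column label $v$.
\item A symmetric law $Q$ on $\{0,\pm1\}$, and probability densities $\cL_\sigma(\cdot\mid x,u,y,v)$ with respect to $Q$. The average of $\cL_\sigma$ over $u$ alone, or over $v$ alone, must be identically $1$.
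\end{compactitem}
Fix row types $x_i$, column types $y_j$ and a graph $G\subseteq[n]\times[n]$. We define two laws for an array $X=(X_e)_{e\in G}$. Under $\QQ$, the $X_e$ are independent with law $Q$. Under $\PP$, we draw one secret $\sigma$ and independent labels $u_i$ and $v_j$, and then draw the $X_e$ independently with densities $\cL_e=\cL_\sigma(\cdot\mid x_i,u_i,y_j,v_j)$. The array defines a completion problem:
\[
\Gamma=\{e\in G:X_e\ne0\},\qquad A_e=X_e\ \text{ for } e\in\Gamma .
\]
For a set $F$ of edges and a number $p_0\in(0,1]$, let
\[
\psi_F(X)=\E_{\sigma,u,v}\prod_{e\in F}(\cL_e(X_e)-1),\qquad w_F=\E_\QQ\psi_F^2,\qquad
W=\sum_{F\subseteq G,\ 1\le|F|\le D+1}|F|\,p_0^{|F|}w_F .
\]
We will see that polynomials cannot predict unobserved entries when $W$ is small. To bound $W$, we associate with two secrets the \emph{overlap kernel}
\[
K_{\sigma,\sigma'}\big((x,u,u'),(y,v,v')\big)=\rho(x,y)\,\E_Q\big[(\cL_\sigma(\cdot\mid x,u,y,v)-1)(\cL_{\sigma'}(\cdot\mid x,u',y,v')-1)\big],
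\]
where $u'$ and $v'$ are independent copies of $u$ and $v$.

\begin{thm}\label{thm:graph}
For every $\gamma\in(0,1)$ there is a constant $C_0$ with the following property. Suppose
\[
\Lambda\ge R\ge C_0,\quad 1\le\Delta\le R^4,\quad R^{-4}\le\lambda\le1,\quad p_0\Delta\lambda\le R^{-\gamma/2},\quad n\ge(\Lambda D)^{C_0}.
\]
Suppose that $\rho\le\Lambda$, that $|K_{\sigma,\sigma'}|\le\Lambda$ and $\|K_{\sigma,\sigma'}\|\le1$ for all secrets, and that independent secrets satisfy
\[
\Pr\big[\|K_{\sigma,\sigma'}\|>\lambda\big]\le\lambda^{D+1}.
\]
Then there are types and a graph $G$ such that $\rho(x_i,y_j)>0$ on every edge, $|G|\ge n\Delta/2$, all degrees are at most $n^{1/10}$, and $W\le n^{-\gamma/200}$.
\end{thm}

Thus about $1/\lambda$ observations per row reveal nothing to polynomials. Suppose the signal is a rank-one sign matrix on a secret rectangle $S\times T$ that contains a fraction $\pi$ of the edges. If $\rho\equiv1$ and $S,T$ are random sets, the overlap of two rectangles has norm about $\pi$, and we only recover the statistical threshold $1/\pi$. The key is to find a graph with very many large rectangles that contain few edges, so that the overlap has norm close to $\pi^2$.

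Given an even integer $b\ge8$ and integers $t\ge1$ and $L\ge b$, let $k=b^2t$ and $\X=[L]^k$. Let $\rho$ be the normalized indicator of the pairs at Hamming distance exactly $bt$. For a uniformly random $\tau\in\{\pm1\}^{k\times L}$, define
\[
\tau(x)=\sum_{a=1}^k\tau_{a,x_a},\qquad I_\tau(x,y)=\one[\tau(x)\ge t]\cdot\one[\tau(y)\le-t].
\]

\begin{thm}\label{thm:balls}
If $\rho(x,y)>0$, then $\pi_t=\E_\tau I_\tau(x,y)$ depends only on $b$ and $t$. It satisfies $0<\pi_t\le e^{-t/b}$ and $\pi_{t+1}\ge\pi_1\pi_t$. Moreover, for every $\delta\in(0,1)$ there are $b$ and $t_0$ such that, for all $t\ge t_0$ and $L\ge b$, independent copies $\tau,\tau'$ satisfy
\[
\Pr\big[\|\rho I_\tau I_{\tau'}\|>\pi_t^{2-\delta}\big]\le e^{-L/2}.
\]
Here $\rho I_\tau I_{\tau'}$ is the pointwise product, viewed as a kernel.
\end{thm}

Theorem~\ref{thm:main} follows by planting $q$ such rectangles, each carrying a sign matrix of rank $h$. Theorem~\ref{thm:exact} uses a template with no secret, in which $\Gamma$ depends on the labels.

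\subsection{Property of Polynomial Estimators}
We say that a function of $X$ has \emph{order} $D$ if it is a sum of terms that each depend on at most $D$ coordinates.

\begin{lemma}\label{lem:predict}
Let $\Omega_0$ contain each edge of $G$ independently with a common probability at most $p_0$, independently of $X$. For each $e\in G$, let $f_e$ be a function of order $D+1$ of the coordinates in $\Omega_0\cup\{e\}$ that is odd in $X_e$. The functions may depend on $\Omega_0$ and on other randomness independent of $X$. Then
\[
\Big|\E_\PP\sum_{e\in G}f_e\Big|\le\sqrt{\frac W{p_0}}\,\sqrt{\E_\QQ\sum_{e\in G}f_e^2}.
\]
\end{lemma}
\begin{proof}
For $H\subseteq G$, the likelihood ratio of $(X_e)_{e\in H}$ is $\E_{\sigma,u,v}\prod_{e\in H}\cL_e=\sum_{F\subseteq H}\psi_F$. Averaging $\psi_F$ over any one coordinate in $F$ gives zero. So the $\psi_F$ are orthogonal under $\QQ$, and a function $f$ of order $D+1$ of the coordinates in $H$ satisfies
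\begin{equation}\label{eqn:expand}
\E_\PP f=\sum_{F\subseteq H,\ |F|\le D+1}\E_\QQ[f\psi_F].
\end{equation}
Condition on all randomness other than $X$, and take $f=f_e$ and $H=\Omega_0\cup\{e\}$. Since $f_e$ is odd in $X_e$ and $Q$ is symmetric, only sets $F$ that contain $e$ contribute. Hence $(\E_\PP f_e)^2\le\E_\QQ f_e^2\cdot\sum_F w_F$, where the sum is over these sets. A given $F\ni e$ lies in $\Omega_0\cup\{e\}$ with probability at most $p_0^{|F|-1}$, so $\sum_e\sum_Fw_F$ has expectation at most $W/p_0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We generate the sample as $\Omega=\Omega_1\cap\Gamma$, where $\Omega_1$ contains each edge of $G$ independently with probability $p$. For any estimator, put $f_e=X_e\Ah_e\one[e\notin\Omega_1]$. This function is odd in $X_e$, because the estimator sees only $X_e^2$ when $e\notin\Omega_1$. Dropping the observed entries and using $(\Ah_e-A_e)^2\ge1-2A_e\Ah_e$ on the others, we get
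\begin{equation}\label{eqn:holdout}
\E_\PP\sum_{e\in\Gamma}(\Ah_e-A_e)^2\ge(1-p)\,\E_\PP|\Gamma|-2\,\E_\PP\sum_{e\in G}f_e .
\end{equation}
For an estimator of degree $D$, Lemma~\ref{lem:predict} applies in two cases. If $\Gamma=G$ always and $p\le p_0$, we take $\Omega_0=\Omega_1$. If $p_0=1$, we take $\Omega_0=G$. In both cases,
\begin{equation}\label{eqn:key}
\E_\PP\sum_{e\in\Gamma}(\Ah_e-A_e)^2\ge(1-p)\,\E_\PP|\Gamma|-2\sqrt{\frac{W\,\Xi}{p_0}},
\qquad\text{where }\ \Xi=\E_\QQ\sum_{e\in\Gamma}\Ah_e^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:graph}}
Draw all types independently and uniformly. Given the types, put each pair $(i,j)$ in a graph $G_0$ independently with probability $\Delta\rho(x_i,y_j)/n$, which is at most $1$. Let
\[
g=\left\lfloor\frac{\log n}{20\log R}\right\rfloor\ge\frac{\log n}{40\log R},
\]
and obtain $G$ from $G_0$ by deleting every edge that lies on a cycle shorter than $g$. Throughout, $C_0$ is taken large enough in terms of $\gamma$.

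\subsubsection{The Size of $G$}
Because $\rho$ has unit marginals, each degree of $G_0$ is binomial with mean $\Delta$, and the edge indicators are pairwise independent. By the Chernoff and Chebyshev inequalities, with probability at least $0.9$ all degrees are at most $n^{1/10}$ and $|G_0|\ge3n\Delta/4$.

On a cycle, we bound one factor $\rho$ by $\Lambda$, and the product of the others has mean $1$. So the expected number of edges on cycles of length $\ell$ is at most $\Lambda\Delta^\ell$. Since $\Delta^g\le n^{1/5}$, the expected number of deleted edges is at most $g\Lambda n^{1/5}\le\sqrt n$. Therefore $G$ has the required size and degrees with probability at least $0.8$.

\subsubsection{Upper Bound for $W$}
If $F$ has a vertex of degree one, averaging over the label of that vertex shows that $w_F=0$. It remains to consider sets $F$ with minimum degree at least two and no cycle shorter than $g$. Let such a set have $\ell$ edges and $\ell-s$ vertices, so that $g\le\ell\le D+1$ and $s\ge0$.

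Call a vertex a branch vertex if its degree is at least three. Since $\sum(\deg-2)=2s$, the degrees of the branch vertices add up to at most $6s$. Hence $F$ splits into at most $3s$ paths, possibly closed, that join branch vertices through vertices of degree two, and at most $\ell/g$ isolated cycles. We call these paths and cycles the pieces of $F$.

To count such sets, list the pieces with the paths first. Their lengths form a composition of $\ell$, for which there are at most $2^\ell$ choices. For each of the first $3s$ positions in the list, record either the two endpoints, as numbers in $[\ell]$, or the fact that the position holds no path. This gives at most $(\ell^2+1)^{3s}\le\ell^{7s}$ choices and determines $F$ up to isomorphism. There are at most $(2n)^{\ell-s}$ ways to place the vertices. In total there are at most
\begin{equation}\label{eqn:count}
4^\ell\,\ell^{7s}\,n^{\ell-s}
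\end{equation}
sets with parameters $\ell$ and $s$.

Writing $\psi_F^2$ with two independent copies of the secret and the labels, we find
\[
\E\big[\one[F\subseteq G_0]\,w_F\big]=\left(\frac\Delta n\right)^\ell\E_{\sigma,\sigma'}\,\E\prod_{(i,j)\in F}K_{\sigma,\sigma'}\big((x_i,u_i,u_i'),(y_j,v_j,v_j')\big).
\]
The triples at different vertices are independent. Fix the secrets and write $K=K_{\sigma,\sigma'}$. Condition on the triples at the branch vertices and at one vertex of each isolated cycle. The inner expectation then factors over the pieces.

A piece of length one contributes at most $\Lambda$ in absolute value. A piece of length $a\ge2$ contributes the inner product of one section of $K$ with the image of another section under $a-2$ operators, each equal to $K$ or its adjoint. This is at most $\Lambda^2\|K\|^{a-2}$ in absolute value. Put $B=(\Lambda/\lambda)^2\le\Lambda^{10}$. A piece of length $a$ thus contributes at most $B\lambda^a$ if $\|K\|\le\lambda$, and at most $B$ in any case. The event $\|K\|>\lambda$ has probability at most $\lambda^{D+1}\le\lambda^\ell$, so
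\begin{equation}\label{eqn:weight}
\E\big[\one[F\subseteq G_0]\,w_F\big]\le2\left(\frac{\Delta\lambda}n\right)^\ell B^{3s+\ell/g}.
\end{equation}

All $w_F$ are nonnegative and $G\subseteq G_0$. From (\ref{eqn:count}), (\ref{eqn:weight}) and $\ell\le2^\ell$ we obtain
\[
\E W\le2\sum_{\ell\ge g}\left(8p_0\Delta\lambda B^{1/g}\right)^\ell\ \sum_{s\ge0}\left(\frac{(D+1)^7B^3}{n}\right)^s .
\]
The sum over $s$ is at most $2$. Also $B^{1/g}\le R^{400/C_0}$, so $8p_0\Delta\lambda B^{1/g}\le R^{-\gamma/4}\le1/2$. It follows that $\E W\le8R^{-\gamma g/4}\le8n^{-\gamma/160}$. By Markov's inequality, $W\le n^{-\gamma/200}$ with probability at least $0.9$. Some outcome therefore has all the stated properties. \qed

\subsection{Proof of Theorem~\ref{thm:balls}}
\subsubsection{Bounds for $\pi_t$}
If $x$ and $y$ are at distance $bt$, then $\tau(x)=\xi_0+\xi_1$ and $\tau(y)=\xi_0+\xi_2$, where $\xi_0,\xi_1,\xi_2$ are independent sums of $k-bt$, $bt$ and $bt$ random signs. So $\pi_t$ depends only on $b$ and $t$. The three sums for $t+1$ are obtained by adding independent sums for $t$ and for $1$, which gives $\pi_{t+1}\ge\pi_1\pi_t$. Hoeffding's inequality gives $\pi_t\le\Pr[\xi_1-\xi_2\ge2t]\le e^{-t/b}$.

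Since $k-bt$ is even,
\[
\pi_t\ge\Pr[\xi_0=0]\,\Pr[\xi_1\ge t]^2\ge\frac{\Pr[\xi_1\ge t]^2}{k+1}>0 .
\]
The large deviation rate of a random sign at the point $1/b$ is at most $1/(2b^2)+1/b^4$. By Cram\'er's theorem, for fixed $b$ and all large $t$,
\begin{equation}\label{eqn:pi}
\pi_t\ge\exp\left(-\frac tb\Big(1+\frac1b\Big)\right).
\end{equation}

\subsubsection{Upper Bound for $\|\rho I_\tau I_{\tau'}\|$}
We dominate the kernel by a tensor product. This is legitimate because the norm of a nonnegative kernel is monotone in its entries.

Consider the Markov chain on $[L]$ that stays put with probability $1-1/b$, and otherwise moves to a uniformly chosen different symbol. Its operator is $P=(1-\eta)\mathrm{Id}+\eta\,\E$, where $\eta=L/(b(L-1))\le1/(b-1)$. Under $P^{\otimes k}$, the most likely number of changed coordinates is $bt$, and it has probability at least $1/(k+1)$. So $\rho$ is at most $k+1$ times the kernel of $P^{\otimes k}$.

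For $a\in[k]$ and $z\in[L]$, put $\omega_a(z)=\tau_{a,z}+\tau'_{a,z}$ and $\varphi_a(z)=e^{\omega_a(z)/b}$. If $I_\tau I_{\tau'}(x,y)=1$, then $\sum_a(\omega_a(x_a)-\omega_a(y_a))\ge4t$. Hence
\[
I_\tau I_{\tau'}(x,y)\le e^{-4t/b}\prod_{a=1}^k\frac{\varphi_a(x_a)}{\varphi_a(y_a)} ,
\]
and therefore
\begin{equation}\label{eqn:tensor}
\|\rho I_\tau I_{\tau'}\|\le(k+1)\,e^{-4t/b}\prod_{a=1}^k\|(1-\eta)\mathrm{Id}+\eta\Pi_a\|,
\qquad\text{where }\ \Pi_af=\varphi_a\,\E[f/\varphi_a].
\end{equation}

The operator $\Pi_a$ is an oblique projection of rank one. Define $\zeta_a\ge0$ by $1+\zeta_a^2=\E\varphi_a^2\cdot\E\varphi_a^{-2}$. In a suitable orthonormal basis, $(1-\eta)\mathrm{Id}+\eta\Pi_a$ is the direct sum of $(1-\eta)\mathrm{Id}$ and
\[
\begin{pmatrix}1&\eta\zeta_a\\0&1-\eta\end{pmatrix}.
\]
Let $\theta_a=\eta\zeta_a^2/(2-\eta)$. If $\zeta_a>0$, then for all real $z_1,z_2$,
\[
\begin{split}
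(z_1+\eta\zeta_az_2)^2+(1-\eta)^2z_2^2
&\le(1+\theta_a)z_1^2+\big((1+\theta_a^{-1})\eta^2\zeta_a^2+(1-\eta)^2\big)z_2^2\\
&=(1+\theta_a)z_1^2+(1+\eta^2\zeta_a^2)z_2^2\le(1+\theta_a)(z_1^2+z_2^2).
\end{split}
\]
So the $a$-th factor in (\ref{eqn:tensor}) is at most $e^{\theta_a/2}\le\exp(\zeta_a^2/(4b-6))$. This is also true if $\zeta_a=0$.

Let $\varrho_a=L^{-1}\sum_z\tau_{a,z}\tau'_{a,z}$, so that $\E\omega_a^2=2(1+\varrho_a)$. We have $|\omega_a|\le2$, and $\cosh\xi\le1+\xi^2(1+\xi^2)/2$ for $|\xi|\le1$. With $z,z'$ independent and uniform,
\[
\zeta_a^2=\E\cosh\frac{2(\omega_a(z)-\omega_a(z'))}b-1\le\frac8{b^2}\Big(1+\frac{64}{b^2}\Big)(1+\varrho_a).
\]
The average of the $\varrho_a$ is an average of $kL$ independent signs. By Hoeffding's inequality it exceeds $1/b$ with probability at most $e^{-kL/(2b^2)}\le e^{-L/2}$. Outside this event, (\ref{eqn:tensor}) and $k=b^2t$ give
\[
\log\frac{\|\rho I_\tau I_{\tau'}\|}{k+1}\le-\frac{4t}b+\frac{4t}{2b-3}\Big(1+\frac{64}{b^2}\Big)\Big(1+\frac1b\Big)\le-\frac{2t}b\Big(1-\frac{c_1}b\Big),
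\]
where $c_1$ is an absolute constant. Choose $b$ so that $2(1-c_1/b)>(2-\delta)(1+1/b)$. For large $t$ the factor $k+1$ is absorbed, and the claim follows from (\ref{eqn:pi}). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Take $b$ and $t_0$ from Theorem~\ref{thm:balls} with $\delta=\gamma/4$. Let $t$ be the largest integer with $\pi_t\ge24\epsilon/q$, and write $\pi=\pi_t$. If $C$ is large, then $t$ exists, $t\ge t_0$, and
\begin{equation}\label{eqn:qpi}
24\epsilon\le q\pi\le\frac{24\epsilon}{\pi_1}\le\frac14,\qquad t\le b\log\frac1\pi\le b\log R .
\end{equation}
Let $L=\lceil12D\log R\rceil$, which is at least $b$, and let $\X$ and $\rho$ be as in Theorem~\ref{thm:balls}.

\subsubsection{The Template}
The secret is a tuple $\sigma=(\tau^1,\dots,\tau^q)$ of independent copies of $\tau$. A row label consists of independent vectors $u^1,\dots,u^q$, uniform in $\{\pm1\}^h$. A column label consists of independent vectors $v^1,\dots,v^q$, uniform among the $2h$ signed standard basis vectors. Thus $\langle u^l,v^l\rangle=\pm1$. Define
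\[
J=\sum_{l=1}^qI_{\tau^l}(x,y),\qquad Z=\frac12\sum_{l=1}^qI_{\tau^l}(x,y)\langle u^l,v^l\rangle,\qquad \mu=Z\cdot\one[J=1].
\]
Let $Q$ be uniform on $\{\pm1\}$, and let $\cL_\sigma(X_e)=1+\mu X_e$. Then $\Gamma=G$, and under $\PP$ the entries $A_e$ are conditionally independent signs with means $\mu_e$. We set $A_e=1$ outside $G$.

Each $I_\tau$ is a function of $x$ times a function of $y$. So the matrix with entries $Z_{ij}=Z(x_i,u_i,y_j,v_j)$ factors through $qh$ dimensions, with row vectors of norm at most $\sqrt{qh}$ and column vectors of norm at most $\sqrt q$. It satisfies $\rank(Z)\le r$, $\|Z\|_\infty\le q$ and $\|Z\|_{\max}\le M$.

On a pair with $\rho(x_i,y_j)>0$, the count $J$ is binomial with parameters $q$ and $\pi$. By (\ref{eqn:qpi}),
\begin{equation}\label{eqn:gain}
\E_\PP(Z_e-A_e)^2=1+\frac{\E J}4-\frac{\Pr[J=1]}2=1+\frac{q\pi}4-\frac{q\pi(1-\pi)^{q-1}}2\le1-\frac{q\pi}8\le1-3\epsilon .
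\end{equation}

\subsubsection{The Overlap Kernel}
Write $I_l=I_{\tau^l}\one[J=1]$, and use primes for the second secret and the second labels. Then
\[
K_{\sigma,\sigma'}=\rho\mu\mu'=\frac1{4h}\sum_{l,l'\in[q]}\ \sum_{a,a'\in[h]}(\rho I_lI'_{l'})(x,y)\cdot\big(u^l_a\,u'^{\,l'}_{a'}\big)\cdot\big(h\,v^l_a\,v'^{\,l'}_{a'}\big).
\]
The functions of $(u,u')$ in this sum are orthonormal, and so are the functions of $(v,v')$. Hence
\[
\|K_{\sigma,\sigma'}\|=\frac1{4h}\max_{l,l'}\|\rho I_lI'_{l'}\| .
\]
This is at most $1$, because $\|\rho\|=1$. Put $\lambda=\pi^{2-\delta}/h$. By (\ref{eqn:qpi}),
\[
R^{-2}\le\lambda\le(24/\pi_1)^2R^{\delta}\epsilon^2/M^2 .
\]
Since $0\le I_l\le I_{\tau^l}$, Theorem~\ref{thm:balls} and a union bound give
\[
\Pr\big[\|K_{\sigma,\sigma'}\|>\lambda\big]\le q^2e^{-L/2}\le R^{2-6D}\le\lambda^{D+1}.
\]

\subsubsection{Lower Bound for the Error}
We apply Theorem~\ref{thm:graph} with
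\[
\Lambda=RL^k,\qquad p_0=\epsilon,\qquad\Delta=2M^2\epsilon^{-3}R^{-\gamma}.
\]
Its hypotheses hold when $C$ is large. First, $|K_{\sigma,\sigma'}|\le\rho\le L^k$. Second, $R\le M^2/\epsilon^2\le R^2$ gives $1\le\Delta\le R^4$. Third, $p_0\Delta\lambda\le2(24/\pi_1)^2R^{-3\gamma/4}\le R^{-\gamma/2}$. Finally, $k\le b^3\log R$, so (\ref{eqn:range}) implies $n\ge(\Lambda D)^{C_0}$.

Let $\Gamma=G$ be the resulting graph. Then $\epsilon|\Gamma|\ge nM^2\epsilon^{-2}R^{-\gamma}\ge\max(N,n)$, and in particular $p\le p_0$.

Suppose an estimator of degree $D$ satisfies $\E\|\Ah-A\|_\Gamma^2\le\|Z-A\|_\Gamma^2+\epsilon$ for all $A$ and $Z$ allowed in the theorem. Taking $Z=0$ shows that $\E\|\Ah\|_\Gamma^2\le2(1+\epsilon)+2\le6$ for every sign matrix, so $\Xi\le6|\Gamma|$. Now (\ref{eqn:key}) and $W\le1$ give
\[
\E_\PP\|\Ah-A\|_\Gamma^2\ge1-\epsilon-2\sqrt{\frac6{\epsilon|\Gamma|}}\ge1-\epsilon-\frac5{\sqrt n}>1-2\epsilon .
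\]
Taking instead the planted matrix $Z$ and using (\ref{eqn:gain}), we get $\E_\PP\|\Ah-A\|_\Gamma^2\le1-2\epsilon$. This is a contradiction. The graph $\Gamma$ is fixed, and Lemma~\ref{lem:predict} allows any dependence on $\Omega_0=\Omega$, so the last assertion of the theorem holds too. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\subsubsection{The Template}
Choose $r_0\equiv2\pmod4$ with $r-3\le r_0\le r$. Let $\cH$ be the group of vectors $z\in\{\pm1\}^{r_0}$ with $\prod_az_a=1$. It contains both of the slices $\sum_az_a=2$ and $\sum_az_a=-2$.

There is one type and no secret, and $\rho=1$. The labels $u$ and $v$ are uniform in $\cH$. Under $\PP$ we set
\[
A_{ij}=\tfrac12\langle u_i,v_j\rangle\ \text{ for all }i,j,\qquad X_e=A_e\one[|A_e|=1]\ \text{ for }e\in G,
\]
so that $\opt_r=0$. Under $\QQ$ we set $A=0$ outside $\Gamma$.

Write $X(u,v)$ for the value of $X_e$ as a function of the two labels. It depends only on their coordinatewise product $z$, which is uniform in $\cH$ even when one label is fixed. Let $Q$ be the law of $X(u,v)$, and let $\cL$ be the density of the point mass at $X(u,v)$. Averaging $\cL$ over either label gives $1$. We have $Q(1)=Q(-1)=\alpha/2$, where
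\[
\alpha=2^{2-r_0}\binom{r_0}{r_0/2-1}=\Theta(r^{-1/2}).
\]
For large $r$, this implies $2/r\le\alpha\le1/2$.

\subsubsection{The Overlap Kernel}
The functions $1$, $\phi_1(X)=X/\sqrt\alpha$ and $\phi_2(X)=(X^2-\alpha)/\sqrt{\alpha(1-\alpha)}$ form an orthonormal basis of $L^2(Q)$, and $\phi_1^2+\phi_2^2=1/Q-1\le r$. Therefore
\[
K=\Phi_1\otimes\Phi_1+\Phi_2\otimes\Phi_2,\qquad\text{where }\ \Phi_a(u,v)=\phi_a(X(u,v)),
\]
and $|K|\le r$. Each $\Phi_a$ is a convolution on $\cH$. Its eigenvalues are its Fourier coefficients at the characters $\chi_S(z)=\prod_{a\in S}z_a$, and the coefficient at the trivial character is zero. A set and its complement give the same character, so we may assume $1\le|S|\le r_0/2$.

Let $\kappa_j$ be the mean of $\chi_S$ on the slice $\sum_az_a=2$ when $|S|=j$. On the opposite slice the mean is $(-1)^j\kappa_j$. Multiplying $\chi_S$ by $\sum_az_a$ gives the Krawtchouk recurrence
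\[
2\kappa_j=j\kappa_{j-1}+(r_0-j)\kappa_{j+1}.
\]
Thus $\kappa_1=2/r_0$ and $|\kappa_2|=(1-4/r_0)/(r_0-1)\le1/r_0$. For $2\le j\le r_0/2-1$ we have $j+2\le r_0-j$, so $|\kappa_{j+1}|\le\max(|\kappa_j|,|\kappa_{j-1}|)$. By induction, $|\kappa_j|\le2/r_0$ for $1\le j\le r_0/2$.

It follows that $|\E X\chi_S|$ and $|\E X^2\chi_S|$ are at most $2\alpha/r_0$. Hence
\[
\|K\|\le\|\Phi_1\|^2+\|\Phi_2\|^2\le\frac{4\alpha}{r_0^2}+\frac{8\alpha}{r_0^2}=:\lambda .
\]
We apply Theorem~\ref{thm:graph} with $R=\Lambda=r$, $p_0=1$ and $\Delta=8r^{2-\gamma}/\alpha$. For large $r$ we have $1\le\Delta\le r^4$, $r^{-4}\le\lambda\le1$ and $\Delta\lambda\le r^{-\gamma/2}$, as required. Under both $\PP$ and $\QQ$, the mean of $|\Gamma|$ is
\[
\nu=\alpha|G|\ge4nr^{2-\gamma}.
\]

\subsubsection{Lower Bound for the Error}
Suppose an estimator of degree $D$ satisfies $\E\|\Ah-A\|_\Gamma^2\le n\cdot\opt_r+1/4$ on every instance allowed in the theorem. Our instances are allowed outside the event $\mathcal B=\{|\Gamma|<\nu/2\}$. We first show that this event is negligible.

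Under both laws, $\Pr[\mathcal B]\le\exp(-n^{4/5})$. For $\QQ$ this is Chernoff's bound. For $\PP$ it is the bounded differences inequality, since $\nu/2\ge n$ and each of the $2n$ labels changes $|\Gamma|$ by at most $n^{1/10}$.

Let $f$ be a function of order $D+1$. Expanding it in products of $\phi_1$ and $\phi_2$ and using the Cauchy--Schwarz inequality, we get
\[
\max f^2\le(1+r|G|)^{D+1}\,\E_\QQ f^2\le n^{3(D+1)}\,\E_\QQ f^2 .
\]
We apply this to $X_e\Ah_e$ for each $e$ and each fixed $\Omega_1$. Since $\mathcal B$ is independent of $\Omega_1$ and $D\le n^{1/C}$, under both laws
\begin{equation}\label{eqn:bad}
\E\Big[\one_{\mathcal B}\sum_{e\in\Gamma}\Ah_e^2\Big]\le n^{3(D+1)}\exp(-n^{4/5})\,\Xi\le\frac\Xi{n^2}.
\end{equation}

Outside $\mathcal B$, our assumption and $\opt_r\le1$ give $\E\|\Ah\|_\Gamma^2\le2(n+1/4)+2\le3n$. So $\Xi\le3n\nu+\Xi/n^2$, and hence $\Xi\le4n\nu\le\nu^2/r$. Under $\PP$ we have $\opt_r=0$, so the assumption and (\ref{eqn:bad}) give
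\begin{equation}\label{eqn:upperP}
\E_\PP\sum_{e\in\Gamma}(\Ah_e-A_e)^2\le\frac\nu4+\frac{2\,\Xi}{n^2}+2|G|\Pr[\mathcal B]\le0.3\,\nu .
\end{equation}
By (\ref{eqn:key}), the same quantity is at least $\nu/2-2\nu/\sqrt r\ge0.4\,\nu$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:test}}
We use the laws constructed above, with $\Omega_0$ as in (\ref{eqn:key}). The test receives $\Omega_0$, an independent uniform edge $e\in G$, and the values of $X$ on $\Omega_0\cup\{e\}$.

In both settings $p_0|G|\ge1$. So a nonempty set $F$ lies in $\Omega_0\cup\{e\}$ with probability at most
\[
p_0^{|F|}+|F|\,p_0^{|F|-1}/|G|\le2|F|\,p_0^{|F|}.
\]
By (\ref{eqn:expand}) and the Cauchy--Schwarz inequality, $|\E_\PP f-\E_\QQ f|\le\sqrt{2W\,\E_\QQ f^2}$. This proves the first claim.

For the second claim, clip the output of the estimator to $[-1,1]$, which does not increase its error. The test runs the estimator on $\Omega=\Omega_1\cap\Gamma$. Here $\Omega_1=\Omega_0$ in the first setting, and the test draws $\Omega_1$ itself in the second. It then accepts with probability $(1+f_e)/2$, where $f_e=X_e\Ah_e\one[e\notin\Omega_1]$.

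Under $\QQ$ the test accepts with probability $1/2$, because $f_e$ is odd in $X_e$. Under $\PP$ the probability is larger by $\E_\PP\sum_ef_e/(2|G|)$, which we bound with (\ref{eqn:holdout}). In the first setting, $\E_\PP\|\Ah-A\|_\Gamma^2\le1-2\epsilon$ by (\ref{eqn:gain}), and $p\le\epsilon$, so the advantage is at least $\epsilon/4$. In the second, the left side of (\ref{eqn:upperP}) is at most $\nu/4+4|G|\Pr[\mathcal B]\le0.3\,\nu$, so the advantage is at least $\alpha/20$. Both are at least $1/(10R)$. \qed

\section{Conclusion and Future Work}
We have shown that arbitrary sampling opens a quadratic gap between the number of observations per row that matrix completion requires statistically and the number that low-degree estimators require. The gap appears in the accuracy at rank one, and in the rank for noiseless matrices. On the classes we consider, max norm regularization attains the lower bounds up to $(r/\epsilon)^{o(1)}$.

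Three questions remain. The first is whether the testing problems of Theorem~\ref{thm:test} can be proved hard under a standard average-case assumption. The second concerns high accuracy: Theorem~\ref{thm:main} needs $r/\epsilon=n^{o(1)}$, and says nothing about constant rank with $\epsilon=n^{-\Omega(1)}$. The third is whether $n\cdot\mathrm{poly}(r/\epsilon)$ observations suffice for an efficient algorithm when the max norm of the benchmark is not bounded.

\appendix
\section{Derivation of Proposition~\ref{prop:upper}}\label{sec:app}
We may assume $p<1$. Repeat each observed entry a Poisson number of times, with parameter $-\log(1-p)$ and conditioned to be positive, and shuffle the result. This produces a Poisson number of independent uniform draws from $\Gamma$, with mean at least $N$. There are at least $N/2$ of them except with probability $e^{-N/8}$. So for (a) and (b) we may work with $s\ge N/2$ independent samples.

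\paragraph{(a)} The entries of a rank-$r$ matrix are quadratic polynomials in $2nr$ variables. By the bound of \citet{Warren} on sign patterns, used as in \citet{SAJ}, these matrices have pseudo-dimension $O(nr)$. Clipping to $[-1,1]$ increases neither the pseudo-dimension nor the error. By \citet{Haussler}, the clipped class has empirical $L^2$ covering numbers at most $(C/\xi)^{d}$ at scale $\xi$, with $d=O(nr)$. For any bounded class with such covering numbers, \citet{RST17} give an estimator whose expected excess squared loss from $s\ge d$ samples is $O((d/s)\log(es/d))$. This proves (a).

\paragraph{(b)} Minimize the empirical Huber loss over $\|Z\|_{\max}\le M$, and clip the result to $[-1,1]$. Here the loss is $\xi^2$ for residuals $|\xi|\le2$ and $4|\xi|-4$ otherwise. It is convex and $4$-Lipschitz. It is at most the squared loss, and at least the squared loss after clipping. The max norm ball has a semidefinite description, and its Rademacher complexity is $O(M\sqrt{n/s})$ for every sample \citep{SS05}. By the contraction inequality, the expected excess loss is of the same order.

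\paragraph{(c)} Let $R=r/\epsilon$, $Y=\Rt_\Omega(A)/p$ and $\beta=n/\sqrt R$. If a row or column has more than $2np$ observations, output zero. Otherwise $\|Y\|\le2n$. By the Chernoff and matrix Bernstein inequalities, with probability at least $1-n^{-5}$ we are in the second case and $\|Y-A\|\le\beta$. On this event, soft thresholding of the singular values of $Y$ at $2\beta$ has error at most $\opt_r+O(r\beta^2/n^2)=\opt_r+O(\epsilon)$ \citep[Theorem 1]{KLT}.

We replace the thresholding function by a polynomial. Jackson's theorem gives an odd polynomial of degree $O(\sqrt R/\epsilon)$ that approximates it within $\epsilon n/\sqrt R$ on $[-2n,2n]$. Multiply it by a standard even cutoff polynomial of degree $O(\sqrt R\log n)$, which takes values in $[0,1]$ on this interval, is at most $n^{-3}$ on $[0,3\beta/2]$, and is at least $1-n^{-3}$ on $[2\beta,2n]$. Applying the product to the singular values of $Y$ gives a matrix whose entries are polynomials in $Y$ of degree $O(R^{3/2}\log n)$.

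Since $\|A\|_F\le n$, at most $4R$ singular values of $Y$ exceed $3\beta/2$. So the replacement moves the estimate by $O(\epsilon)$ in $\|\cdot\|_\Gamma$. The output always has operator norm $O(n)$, so the failure event contributes $O(n^{-4})$. Rescaling $\epsilon$ by a constant proves (c).

\end{document}
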